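# An Index Rule for the Robust Multi-product Newsvendor Model with Repeated Substitution and Marginal Demand Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a retailer who orders $n$ substitutable products, has information only on the marginal demand distributions, and maximizes worst-case expected profit. Demand is divisible, and a customer who meets a stock-out keeps substituting, at given rates, until she buys or leaves. We reduce this problem to a robust newsvendor problem without substitution. Each stocked product receives a critical ratio, which is a Gittins-type index independent of the demand. The reduction is exact for every convex set of marginals with bounded means if and only if the costs and rates pass one explicit test. The test is passed, for example, if no product's margin is below the rate-weighted sum of the margins of its substitutes. Under this condition, we obtain closed-form optimal orders for any number of products given (1) the marginals, (2) the means and variances, which extends Scarf's rule, or (3) a budget on the expected number of demand deviations. If customers try only one substitute, the same orders remain optimal when no substitution chain passes through three distinct products. Otherwise they lose at most an explicit term of second order in the rates. Dropping either repeated substitution or the condition makes the general problem NP-hard.

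*Keywords:* Newsvendor model, stock-out substitution, distributionally robust, Gittins index, Scarf's rule

## 1. Introduction

This paper studies how much to order when customers substitute among products and the joint distribution of demand is unknown. For one product, two formulas settle the matter. The retailer orders the demand quantile at the critical ratio if the distribution is known, and follows Scarf's rule [20] if only its mean and variance are known. Substitution couples the products. A shopper who finds plain yogurt sold out may take vanilla, so each order changes the demand that the other products face.

Zhang, Xie and Sarin [25] formulate the Robust Multi-product Newsvendor Model with Substitution (R-MNMS), and identify the lack of closed-form solutions as an obstacle to managerial insight. They obtain such solutions for two products, for products without substitution, and for a budget of uncertainty so large that demand is effectively deterministic. They propose moment-based uncertainty as a direction for future work.

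Three features stand in the way of a general formula. First, profit need not be concave in the orders. Second, under the usual convention that a customer tries only one substitute, the problem is NP-hard even for known demand [24]. Third, the worst-case distribution is high-dimensional and moves with the orders. We drop the one-attempt convention and let customers continue at the same rates. Under a condition on the margins, and with only marginal demand information, both classical formulas then extend to any number of products.

### 1.1. Relevant Literature

Two streams of work treat customer-driven substitution. The first uses the static, single-attempt model of Netessine and Rudi [19]. Its stochastic and robust versions are solved by integer programming and approximation in [24, 25]. Li and Fu [14] study two products with known means, variances and covariance, and give closed forms for no substitution and perfect substitution. We allow partial substitution among $n$ products, but do not prescribe covariances.

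The second stream lets customers choose on arrival [17]. For fixed proportions of customer types, Honhon, Gaur and Seshadri [12] give a dynamic program that is exponential in $n$. Our customers follow the Markov chain choice model [3]. For that model, Feldman and Topaloglu [8] find optimal assortments by linear programming and show that they are nested under a common shift of revenues. Inventory results for discrete customers give regret bounds [18] or, under a capacity constraint, constant-factor approximations [7].

For retailer-controlled fulfillment under moment information, [11] gives a tight bound for two locations and [9] gives approximations for many. The role of supermodularity in identifying worst-case distributions is developed in [16]. Comonotonicity decomposes a risk-averse model without substitution in [13]. We know of no earlier exact ordering formula for $n$ products with partial customer-driven substitution under moment information.

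We borrow several tools. Our index computation adapts the largest-index-first and elimination algorithms for bandits [1, 10, 22, 23], and its adjusted margins resemble the adjusted prices of [4]. Splitting a threshold among comonotone summands is standard in actuarial science [5]. The one-class subproblem in Section 4.2 is closely related to the common-shock model of [15], and we claim no novelty for that step. The new result is the exact reduction of the substitution problem to such subproblems.

### 1.2. Summary of Main Contributions

Throughout, demand is divisible, overage costs are positive, and the substitution rates out of each product sum to less than one.

(i) We show that repeated substitution is the only choice rule, among those described in Section 2.2, whose sales do not depend on the order of arrivals.

(ii) We compute demand-independent indices in $O(n^3)$ arithmetic operations. They reduce the repeated-substitution model exactly to one without substitution, for all marginal ambiguity sets, if and only if Assumption 1 holds.

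(iii) Under Assumption 1, we solve that model in closed form for known marginals, for known means and variances, and for a budget imposed in expectation.

(iv) Under the same assumption, these orders are optimal in the single-attempt model on networks without three-product chains, and have a second-order error on all networks. We also prove that dropping either repeated substitution or Assumption 1 leads to NP-hardness.

Section 2 presents the model, Section 3 proves the reduction, and Section 4 derives the closed forms. Section 5 treats the single-attempt model and complexity. Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $(t)_+=\max\{t,0\}$. The all-ones vector is $e$, and $e_i$ is the $i$th unit vector. Inequalities and minima of vectors are componentwise. For a distribution function $F$, let $\bar F=1-F$ and $F^{-1}(u)=\inf\{t\ge0:F(t)\ge u\}$. The random variable $U$ is uniform on $(0,1)$.

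## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i\ge c_i>s_i$. Put
$$P_i=p_i-c_i,\qquad C_i=c_i-s_i,\qquad S_i=P_i+C_i.$$
Orders $Q\ge0$ and sales $x$ yield the profit $S^\top x-C^\top Q$.

Class $j$ consists of the customers whose first choice is product $j$, and has mass $D_j\ge0$. A fraction $\alpha_{ji}\ge0$ of the unmet requests for $j$ turns to $i$. We assume $\alpha_{jj}=0$ and $\sum_i\alpha_{ji}\le\kappa<1$. Let $A=(\alpha_{ji})$, so that $(Av)_j=\sum_i\alpha_{ji}v_i$.

In the *single-attempt model* of [19, 25], sales are
$$x^\circ=\min\{Q,\;D+A^\top(D-Q)_+\}.\tag{1}$$
Under *repeated substitution*, every unmet request is redirected, including those of customers who have already substituted. The unmet requests $y$ and the sales $x$ satisfy
$$y=(D+A^\top y-Q)_+,\qquad x=\min\{Q,\;D+A^\top y\}.\tag{2}$$
We denote the two profits by $\Pi^\circ(Q,D)$ and $\Pi(Q,D)$.

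**Lemma 1.** *System (2) has a unique solution. Both $x$ and $y$ are nondecreasing in $D$ and $A$, and $x^\circ\le x$. If $\psi\ge(D+A^\top\psi-Q)_+$, then $y\le\psi$. Finally, for every $v\in\mathbb R^n$,*
$$v^\top D=v^\top x+(v-Av)^\top y.\tag{3}$$

*Proof.* The map defining $y$ is monotone and is a $\kappa$-contraction in the $\ell_1$ norm. Its iterates from $0$ increase to $y$, are monotone in $(D,A)$, and stay below $\psi$. The first iterate is $(D-Q)_+$, so $x^\circ\le x$. Identity (3) follows from $x+y=D+A^\top y$. □

As in [25], monotonicity lets us handle a box of uncertain rates by using its lower corner. We therefore treat $A$ as known.

### 2.1. Constructing Ambiguity Sets of Demand

The *comonotone coupling* of marginals $F=(F_1,\dots,F_n)$ is the law of $(F_j^{-1}(1-U))_{j\in[n]}$.

**Definition 1.** Let $\mathcal P$ be a nonempty set of distributions on $\mathbb R^n_+$, and let $\mathcal M$ be the set of their tuples of marginals. We call $\mathcal P$ a *marginal ambiguity set* if $\mathcal M$ is convex under mixing, its means are uniformly bounded, and $\mathcal P$ contains the comonotone coupling of every $F\in\mathcal M$.

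The main example is the set of all couplings of all members of such an $\mathcal M$. Our model is
$$v^*=\sup_{Q\ge0}\ \inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,\Pi(Q,\tilde D).\tag{4}$$
We write $v^\circ$ for the corresponding value with $\Pi^\circ$ in place of $\Pi$.

### 2.2. Discussion about the Substitution Model

Suppose that the set of available products is $T$. A class-$j$ customer starts at $j$ and moves according to $A$ until she reaches $T$ or leaves. Let $\varphi_j(T)=(\varphi_{ji}(T))_i$ be her purchase probabilities, and let $\psi_j(T)$ be her expected numbers of unmet requests. Then
$$\varphi_j(T)+\psi_j(T)=e_j+A^\top\psi_j(T),\qquad \psi_j(T)=0\text{ on }T.\tag{5}$$
For $i\notin T$, conditioning on her first visit to $T\cup\{i\}$ gives
$$\varphi_j(T\cup\{i\})=\varphi_j(T)+\varphi_{ji}(T\cup\{i\})\,\big(e_i-\varphi_i(T)\big).\tag{6}$$

Define $(H_Tv)_j=\varphi_j(T)^\top v$. Then $H_Tv$ is the unique vector $u$ with $u=v$ on $T$ and $u=Au$ off $T$. We will use a *maximum principle*: if every coordinate of $\delta$ satisfies $\delta_j=0$ or $\delta_j\ge(A\delta)_j$, then $\delta\ge0$. This follows by examining the smallest coordinate. In particular, $v\ge Av$ implies $H_Tv\le v$.

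Formula (1) serves all first choices before any substitute. To see why (2) needs no such priority, consider a general *choice rule*. It assigns nonnegative purchase vectors $\hat\varphi_j(T)$, supported on $T$, that equal $e_j$ if $j\in T$ and have total mass at most $\kappa$ otherwise. A season is a finite sequence of divisible batches, each a fixed mixture of classes. Customers choose on arrival from the products still in stock.

**Proposition 1.** *The sales of a choice rule depend only on $(Q,D)$ if and only if $\hat\varphi=\varphi$ for the rates $\alpha_{ji}=\hat\varphi_{ji}([n]\setminus\{j\})$. In that case they are given by (2).*

*Proof.* See Appendix A.1. □

The "if" direction is a fluid form of the commutativity property of Diaconis and Fulton [6].

## 3. Equivalent Reformulation and Model Properties

In this section, we define the indices and use them to remove substitution from Model (4).

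### 3.1. Critical Ratios as Indices

A unit of product $i$ that sells with probability $g$ earns $r_i(g)=gS_i-C_i$ in expectation. The following procedure raises $g$ from $0$ to $1$. It admits a product once serving its customers directly becomes as profitable as letting them substitute.

**Step 0:** Set $k=1$ and $g_0=0$.

**Step 1:** Compute $\hat S=S-H_{[k-1]}S$ and $\hat C=C-H_{[k-1]}C$. If $\hat S\le\hat C$, set $m=k-1$ and $g_{m+1}=1$, and stop.

**Step 2:** Among the products with $\hat S_i>\hat C_i$, choose one that minimizes $\hat C_i/\hat S_i$, and relabel it as product $k$. Set
$$g_k=\hat C_k/\hat S_k,\qquad \Delta_k=\hat S_k,\qquad h_{jk}=\varphi_{jk}([k]),\qquad w_{jk}=\Delta_kh_{jk}\quad(j\in[n]).$$
Increase $k$ by one and return to Step 1.

All quantities refer to the final labels. The vector $h_k=(h_{jk})_j$ vanishes on $[k-1]$, has $h_{kk}=1$, and satisfies $h_k=Ah_k$ off $[k]$. Define
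$$W_j(g)=\sum_{k\in[m]}w_{jk}(g-g_k)_+ .\tag{7}$$

**Lemma 2.** *The procedure is well defined and takes $O(n^3)$ arithmetic operations. We have $\Delta_k>0$, $0<g_1\le\dots\le g_m<1$, and*
$$H_{[k]}S=\sum_{t\le k}\Delta_th_t,\qquad H_{[k]}C=\sum_{t\le k}g_t\Delta_th_t.\tag{8}$$
*Moreover, $W(g)=H_{[k]}r(g)\ge r(g)$ for $0\le k\le m$ and $g\in[g_k,g_{k+1}]$.*

*Proof.* See Appendix A.2. □

**Assumption 1.** *$W(1)\ge AW(1)$.*

The assumption says that no admitted product could be profitably dropped from the assortment $[m]$ if demand were known. It does not involve the demand distribution.

**Lemma 3.** *(i) Assumption 1 holds if $u\ge Au$ for some $u=aP+bC$ with $a,b\ge0$ and $a+b>0$.*

*(ii) Under Assumption 1, $W(g)\ge AW(g)$ for all $g\in[0,1]$, and for each $k\in[m]$,*
$$1-g_k=\min\left\{\frac{P_k-(H_TP)_k}{S_k-(H_TS)_k}\;:\;T\subseteq[n],\ S_k>(H_TS)_k\right\}.\tag{9}$$

*Proof.* See Appendix A.3. □

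Thus any one of $P\ge AP$, $S\ge AS$ and $C\ge AC$ suffices. The first is the $n$-product form of the condition in Case 3 of [25, Theorem 2]. The second holds for arbitrary costs whenever $\min_iS_i\ge\kappa\max_iS_i$.

Formula (9) optimizes a ratio over stopping rules for the customer's search, so it is an index of Gittins type. The choice $T=\emptyset$ gives the classical critical ratio $P_k/S_k$.

### 3.2. Equivalent Reformulation

For each class $j$ and each $k\in[m]$, introduce a *virtual newsvendor* with demand $\tilde D_j$, weight $w_{jk}$, critical ratio $1-g_k$ and order $q_{jk}$. There is no substitution among the virtual newsvendors. Their total expected profit is
$$J(q,F)=\sum_{j\in[n]}\sum_{k\in[m]}w_{jk}\Big(\mathbb E_{F_j}\min\{q_{jk},\tilde D_j\}-g_kq_{jk}\Big).$$
We take $q$ in $\mathcal Q=\{q:q_{j1}\ge\dots\ge q_{jm}\ge0\ \forall j\}$, and write $q_k=(q_{jk})_j$ and $q_{m+1}=0$. The term in parentheses equals $\int_0^{q_{jk}}(\bar F_j(t)-g_k)\,dt$. Hence
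$$\max_{q\in\mathcal Q}J(q,F)=\Psi(F):=\sum_{j\in[n]}\int_0^\infty W_j(\bar F_j(t))\,dt,\tag{10}$$
and the maximum is attained at $q_{jk}=F_j^{-1}(1-g_k)$.

Virtual orders determine a real order $Q=Q(q)$ by back substitution:
$$Q_j=0\quad(j>m),\qquad Q_k=q_{kk}+\sum_{j>k}h_{jk}(q_{jk}-Q_j)\quad(k=m,\dots,1).\tag{11}$$

We first show that the real order earns at least the virtual profit in every demand scenario. This does not need Assumption 1.

**Proposition 2.** *For every $q\in\mathcal Q$ we have $Q(q)\ge0$, and for every $D\ge0$,*
$$\Pi(Q(q),D)\ \ge\ \sum_{j,k}w_{jk}\big(\min\{q_{jk},D_j\}-g_kq_{jk}\big).$$

*Proof.* System (11) says that $Q$ is the unique vector supported on $[m]$ with $h_k^\top Q=h_k^\top q_k$ for all $k\in[m]$. Now $H_{[t]}h_k$ equals $h_k$ for $t\ge k$ and $0$ for $t<k$. Therefore
$$Q=\sum_{t\in[m]}\sum_j(q_{jt}-q_{j,t+1})\,\varphi_j([t])\ \ge0,\tag{12}$$
because the right side satisfies the same system. Both $Q$ and the sales $x$ are supported on $[m]$, so (8) gives
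$$\Pi(Q,D)=\sum_{k\in[m]}\Delta_k\big(h_k^\top x-g_kh_k^\top q_k\big).$$

It remains to prove $h_k^\top x\ge h_k^\top D'$, where $D'=\min\{q_k,D\}$. Put
$$\psi=\sum_{t\ge k}\sum_j(q_{jt}-q_{j,t+1})\,\psi_j([t]).$$
This vector is nonnegative and vanishes on $[k]$. By (5) and (12),
$$Q+\psi\ \ge\ q_k+A^\top\psi\ \ge\ D'+A^\top\psi.$$
Let $(x',y')$ solve (2) for $(Q,D')$. Lemma 1 gives $y'\le\psi$, so $y'$ vanishes on $[k]$. Since $h_k-Ah_k$ vanishes off $[k]$, identity (3) yields $h_k^\top x'=h_k^\top D'$. Finally, $x\ge x'$ by monotonicity. □

Next, we show that no order can beat the virtual optimum under comonotone demand.

**Proposition 3.** *Suppose Assumption 1 holds, and let $\tilde D$ follow the comonotone coupling of marginals $F$ with finite means. Then $\mathbb E\,\Pi(Q,\tilde D)\le\Psi(F)$ for every $Q\ge0$.*

*Proof.* Let $f\ge0$ be nonincreasing and integrable on $(0,1)$. Let $\omega$ be continuous and piecewise linear, with $\omega(0)=0$. Each set $\{f>t\}$ is an initial interval, so Fubini's theorem gives
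$$\mathbb E[\omega'(U)f(U)]=\int_0^\infty\omega\big(\mathbb P\{f(U)>t\}\big)\,dt.\tag{13}$$

By Lemma 1, all coordinates of $\tilde D$, $x$ and $y$ are nonincreasing in $U$. They are integrable, since $x\le Q$ and $\|y\|_1\le\|\tilde D\|_1/(1-\kappa)$. Put $R=W-AW$. Apply (3) with $v=W'(U)$, take expectations, and use (13):
$$\Psi(F)=\sum_i\int_0^{Q_i}W_i(\mathbb P\{x_i>t\})\,dt+\sum_i\int_0^\infty R_i(\mathbb P\{y_i>t\})\,dt.$$
Lemmas 2 and 3 give $W\ge r$ and $R\ge0$. Hence
$$\Psi(F)\ge\sum_i\int_0^{Q_i}\big(S_i\,\mathbb P\{x_i>t\}-C_i\big)\,dt=\mathbb E\,\Pi(Q,\tilde D).\qquad\square$$

We can now prove the main result.

**Theorem 1.** *Suppose Assumption 1 holds. For every marginal ambiguity set,*
$$v^*=\max_{q\in\mathcal Q}\ \inf_{F\in\mathcal M}J(q,F)=\inf_{F\in\mathcal M}\Psi(F),\tag{14}$$
*and $Q(q^*)$ is optimal for Model (4) whenever $q^*$ attains the maximum. If Assumption 1 fails, then (14) fails already for the deterministic demand $D=e$.*

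*Proof.* For every $q\in\mathcal Q$, Propositions 2 and 3 give
$$\inf_{F}J(q,F)\le\inf_{\mathbb P}\mathbb E_{\mathbb P}\Pi(Q(q),\tilde D)\le v^*\le\inf_F\Psi(F).\tag{15}$$
Let $\bar\mu$ bound the means. By Markov's inequality, the quantiles attaining (10) are at most $\bar\mu/g_1$. Restrict $q$ to the compact convex part of $\mathcal Q$ that obeys this bound. There $J$ is concave and continuous in $q$. It is also affine in $F$, and continuous in $F$ for total variation. Sion's theorem [21] allows maximum and infimum to be exchanged for a separately continuous concave–convex function on convex sets when the maximization domain is compact. Hence the two ends of (15) coincide for some $q$.

Now suppose that $W_i(1)<(AW(1))_i$. Since $W(1)=H_{[m]}P$, we have $i\le m$. Put $T=[m]\setminus\{i\}$ and $\delta=H_TP-W(1)$. Then $\delta=0$ on $T$ and $\delta\ge A\delta$ off $T$, strictly at $i$. The maximum principle gives $\delta\ge0$, and thus $\delta_i>0$. By (5), the order $\sum_j\varphi_j(T)$ sells out under demand $e$. Its profit is $e^\top H_TP>e^\top W(1)=\Psi(F)$. □

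For arbitrary margins, the rule is still optimal within the assortment that the retailer would choose under known demand.

**Corollary 1.** *Let $K\subseteq[n]$ maximize $e^\top H_KP$. Restrict the comparisons in Steps 1 and 2 to products in $K$, and restrict Model (4) to orders supported on $K$. Then (14) and the optimality of $Q(q^*)$ hold for every marginal ambiguity set, without further assumptions.*

*Proof.* The deletion argument just given shows that $u=H_KP$ satisfies $u\ge Au$. Hence $W(1)=H_{[m]}u\le u$, with equality on $[m]$, and Assumption 1 follows for the restricted procedure. The earlier proofs are unchanged, except that $W_i\ge r_i$ is now known only for $i\in K$. Proposition 3 needs no more, since $Q_i=0$ off $K$. □

## 4. Three Ambiguity Sets: Closed-form Optimal Solutions

In this section, we solve (14) in three cases. Let $\lambda_{jk}=\sum_{t\le k}w_{jt}$, with $\lambda_{j0}=0$, and let $\Lambda_j=W_j'(U)$. Thus $\Lambda_j=\lambda_{jk}$ when $g_k<U<g_{k+1}$, for $k=0,\dots,m$.

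### 4.1. Special Case I: Known Marginals

**Theorem 2.** *Suppose Assumption 1 holds. Let $\mathcal P$ be a marginal ambiguity set with $\mathcal M=\{F\}$. Then $v^*=\Psi(F)$, and an optimal order is given by $Q_j^*=0$ for $j>m$ and*
$$Q_k^*=F_k^{-1}(1-g_k)+\sum_{j>k}h_{jk}\big(F_j^{-1}(1-g_k)-Q_j^*\big),\qquad k=m,\dots,1.$$

*Proof.* Combine Theorem 1 with (10) and (11). □

Product $k$ covers its own demand up to the quantile $1-g_k$, together with a share of the shortages of later products at that quantile. By (9), this service target never exceeds the classical one.

The set $\mathcal P$ may consist of the comonotone coupling alone. Under Assumption 1, Theorem 2 therefore also solves the ordinary stochastic problem in which the classes are fixed proportions of a random market size.

### 4.2. Special Case II: Known Means and Variances

Let $\mathcal P$ consist of all distributions on $\mathbb R_+^n$ with means $\mu_j>0$ and standard deviations $\sigma_j>0$.

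**Theorem 3.** *Suppose Assumption 1 holds. Then $Q(q^*)$ is optimal, where $q^*$ is defined class by class as follows.*

*(i) If $\mathbb P\{\Lambda_j=0\}\ge\mu_j^2/(\mu_j^2+\sigma_j^2)$, then $q^*_{jk}=0$ for all $k$, and class $j$ contributes $0$ to $v^*$.*

*(ii) Otherwise, there are $a_j,\theta_j>0$ such that $D_j^*=\theta_j(a_j-\Lambda_j)_+$ has mean $\mu_j$ and variance $\sigma_j^2$. Then $q^*_{jk}$ is the average of $\theta_j(a_j-\lambda)_+$ over $\lambda\in[\lambda_{j,k-1},\lambda_{jk}]$, or its value if this interval is a point. Class $j$ contributes $\mathbb E[\Lambda_jD_j^*]$.*

*In particular, let $\bar\lambda_j$ and $\varsigma_j$ be the mean and standard deviation of $\Lambda_j$. If $\mu_j\varsigma_j>\sigma_j(\lambda_{jm}-\bar\lambda_j)$ for all $j$, then*
$$q_{jk}^*=\mu_j+\frac{\sigma_j}{\varsigma_j}\left(\bar\lambda_j-\frac{\lambda_{j,k-1}+\lambda_{jk}}2\right),\qquad v^*=\sum_{j\in[n]}\big(\mu_j\bar\lambda_j-\sigma_j\varsigma_j\big).\tag{16}$$

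*Proof.* See Appendix A.4. □

For one product with critical ratio $\rho$, (16) gives Scarf's order $\mu+\sigma(\rho-\tfrac12)/\sqrt{\rho(1-\rho)}$.

**Example 1.** Let $S=(1,1)$, $C=(0.2,0.4)$, $\alpha_{12}=\alpha_{21}=1/2$ and $\sigma_j\le0.9\mu_j$. Then $(g_1,g_2)=(0.2,0.6)$, and
$$Q_1^*\approx\mu_1+0.75\sigma_1+0.668\sigma_2,\qquad Q_2^*\approx\mu_2-0.401\sigma_2.$$
Scarf's rule for product 2 alone orders about $\mu_2+0.204\sigma_2$. Substitution reverses the sign of that safety stock and moves the protection to the product that is cheaper to overstock.

### 4.3. Special Case III: A Budget in Expectation

Let $D$ now denote the nominal demand, with deviation bounds $0\le l\le D$ and $u\ge0$, and let $\Gamma\ge0$. Let $\mathcal P$ consist of all distributions on $[D-l,D+u]$ with $\sum_j\mathbb P\{\tilde D_j\ne D_j\}\le\Gamma$. This is the cardinality budget of [2, 25], imposed in expectation.

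**Theorem 4.** *Suppose Assumption 1 holds. Let $\tau$ be the smallest nonnegative number with $\sum_j\mathbb P\{l_j\Lambda_j>\tau\}\le\Gamma$. Then $Q(q^*)$ is optimal for*
$$q_{jk}^*=\begin{cases}D_j,&\text{if }l_j\lambda_{jk}\le\tau,\\ D_j-l_j+(\tau-l_j\lambda_{j,k-1})/w_{jk},&\text{if }l_j\lambda_{j,k-1}\le\tau<l_j\lambda_{jk},\\ D_j-l_j,&\text{if }\tau<l_j\lambda_{j,k-1},\end{cases}$$
*and*
$$v^*=\sum_j\Big((D_j-l_j)W_j(1)+\mathbb E\min\{l_j\Lambda_j,\tau\}\Big)-\Gamma\tau.\tag{17}$$

*Proof.* See Appendix A.5. □

The rule caps at $\tau$ the virtual profit that any one class can lose by deviating. If $A=0$ and all $P_j>0$, it becomes $Q_j^*=D_j-l_j+\min\{l_j,\tau/S_j\}$, which is the solution in [25, Theorem 3].

## 5. The Single-attempt Model and Complexity

We now determine what carries over to the model of [25]. Call $A$ *chain-free* if $\alpha_{kj}\alpha_{ji}=0$ for all distinct $i,j,k$. This includes every two-product instance. It also includes every network in which one group of products substitutes only toward a second group that has no outgoing substitution.

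**Theorem 5.** *Suppose Assumption 1 holds. Let $\mathcal P$ be a marginal ambiguity set, and let $Q^*=Q(q^*)$ be as in Theorem 1.*

*(i) If $A$ is chain-free, then $\Pi^\circ=\Pi$. Hence $v^\circ=v^*$, and $Q^*$ is optimal for the single-attempt model.*

*(ii) For every $A$,*
$$v^*\ \ge\ v^\circ\ \ge\ \inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Pi^\circ(Q^*,\tilde D)\ \ge\ v^*-\frac{\kappa^2}{1-\kappa}\Big(\max_iS_i\Big)\sum_j(q^*_{j1}-Q_j^*)_+ .$$

*Proof.* See Appendix A.6. □

**Remark 1.** The conservative approximation of [25, Section 5.3] is the single-attempt model over the set of Section 4.3. To see this, fix $Q$ and let the binary vector $z$ mark the demands at their lower bounds. By monotonicity, only such deviations matter. By [25, (12)], the loss $P^\top Q-\Pi^\circ$ has the form $\sum_i(a_i+\sum_jb_{ji}z_j)_+$ with $b\ge0$. The approximation replaces its worst case by
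$$\max\Big\{\sum_ia_i\xi_i+\sum_{i,j}b_{ji}\min\{\xi_i,z_j\}:\ \xi,z\in[0,1]^n,\ e^\top z\le\Gamma\Big\}.$$
Rounding $\xi$ and $z$ at the common threshold $U$ shows that this is at most the worst expected loss. Conversely, for a random binary $z$, let $\xi$ indicate the positive terms. Taking expectations and using concavity of the minimum gives the reverse inequality. Thus, for chain-free instances satisfying Assumption 1, Theorem 4 solves that mixed-integer program in closed form.

The next result shows that neither hypothesis of our reduction can be removed from a polynomial-time exact method unless P = NP.

**Theorem 6.** *Fix a rational $\kappa\in(0,1/2]$, and let $\mathcal P$ consist of all couplings of given marginals.*

*(i) Computing $v^\circ$ is NP-hard, even if every marginal has two support points and all $S_i$ are equal, so that Assumption 1 holds.*

*(ii) Without Assumption 1, computing $v^*$ is NP-hard, even if one demand takes two values and all the others are deterministic.*

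*Proof.* See Appendix A.7. □

## 6. Conclusion

With repeated substitution and marginal demand information, the robust multi-product newsvendor problem reduces to a problem without substitution whenever Assumption 1 holds. The critical ratios become indices of the substitution network, and the critical-fractile rule and Scarf's rule extend to any number of products. The exact results do not cover prescribed covariances, independent demands, indivisible customers, or a cardinality budget imposed in every scenario. For single attempts on general networks, we obtain an error bound and not an exact solution. Proposition 2 remains a valid guarantee under every joint demand distribution. It would be useful to know how much more a retailer can earn by learning the dependence among demands.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Suppose that $\hat\varphi=\varphi$. Summing (5) over the season gives $x+y=D+A^\top y$, with $x\le Q$ and $y\ge0$. Moreover, $y_i>0$ only if $x_i=Q_i$. These conditions imply (2), whose solution is unique.

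Conversely, suppose that sales do not depend on the order of arrivals. Take distinct $i,j\notin T$. Stock one unit of $i$, three units of each product in $T$, and nothing else. Let one unit each of classes $i$ and $j$ arrive, and put $\pi=\hat\varphi_{ji}(T\cup\{i\})$. If class $i$ comes first, sales are $e_i+\hat\varphi_j(T)$. If class $j$ comes first, they are
$$\hat\varphi_j(T\cup\{i\})+(1-\pi)e_i+\pi\hat\varphi_i(T).$$
Equating the two shows that $\hat\varphi$ satisfies (6).

We prove $\hat\varphi(T)=\varphi(T)$ by downward induction on $|T|$. It holds by definition for $|T|\ge n-1$. For smaller $T$, take distinct $i,j\notin T$ and put $\delta_j=\hat\varphi_j(T)-\varphi_j(T)$. Equation (6) and the induction hypothesis give $\delta_j=\pi\delta_i$ and $\delta_i=\pi'\delta_j$, with $\pi,\pi'\in[0,\kappa]$. Hence $\delta_j=0$. □

### A.2 Proof of Lemma 2

Equation (6) gives $H_{[k]}v=H_{[k-1]}v+(v-H_{[k-1]}v)_k\,h_k$. This proves (8), and also
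$$H_{[k]}r(g)=H_{[k-1]}r(g)+\Delta_k(g-g_k)h_k.\tag{18}$$

In iteration $k$, consider the affine function $\ell(g)=g\hat S-\hat C=r(g)-H_{[k-1]}r(g)$. We maintain the invariant that $g_{k-1}<1$ and $\ell(g_{k-1})\le0$. It holds for $k=1$, where $\ell(0)=-C<0$.

If $\ell_i(1)>0$, then $i\notin[k-1]$, $\hat S_i>0$, and the root of $\ell_i$ lies in $[g_{k-1},1)$. If $\ell_i(1)\le0$, then $\ell_i\le0$ on $[g_{k-1},1]$. Hence $\ell\le0$ on $[g_{k-1},g_k]$, including in the final iteration, where $g_k=1$. The last term of (18) vanishes at $g_k$, so the invariant passes to the next iteration. Also $g_1=C_1/S_1>0$ when $m\ge1$. Summing (18) gives $W(g)=H_{[k]}r(g)$ on $[g_k,g_{k+1}]$, and $\ell\le0$ gives $W\ge r$.

For the operation count, let $M_{ji}$ be the expected number of visits to $i$, starting from $j$, before an admitted product is reached. Initially $M=(I-A)^{-1}$. When $k$ is admitted, the Markov property gives $h_{jk}=M_{jk}/M_{kk}$ and the update $M_{ji}\leftarrow M_{ji}-h_{jk}M_{ki}$. With (8), each iteration takes $O(n^2)$ operations. □

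### A.3 Proof of Lemma 3

Let $R=W-AW$. By Lemma 2, $R_i\equiv0$ for $i>m$, and $R_i=0$ on $[0,g_i]$ for $i\le m$. Fix $i\le m$.

(i) For $i\le k\le m$, the function $R_i$ agrees on $[g_k,g_{k+1}]$ with the affine function $\ell(g)=r_i(g)-(AH_{[k]}r(g))_i$. Since $r(1)=P$, $r(0)=-C$ and $H_{[k]}u\le u$,
$$a\ell(1)-b\ell(0)=u_i-(AH_{[k]}u)_i\ge0.$$
If $\ell(g_k)\ge0>\ell(g_{k+1})$, then $\ell(0)>0>\ell(1)$ because $g_k>0$. This contradicts the display. Induction from $R_i(g_i)=0$ therefore gives $R_i(1)\ge0$.

(ii) On $[g_i,1]$, the function $W_i=r_i$ is affine and $(AW)_i$ is convex. So $R_i$ is concave there. It is nonnegative at both ends, and hence throughout.

It follows that $H_Tr(g)\le H_TW(g)\le W(g)$ for all $T$ and $g$. Since $W_k(g_k)=r_k(g_k)$, we obtain
$$g_k\big(S_k-(H_TS)_k\big)\ge C_k-(H_TC)_k,$$
with equality for $T=[k-1]$. As $P=S-C$, this is (9). □

### A.4 Proof of Theorem 3

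Both $J$ and $\Psi$ are sums over classes, and the constraints on different marginals are separate. Fix a class and drop its subscript. By (15), it suffices to find a feasible $F^*$ such that $J(q^*,F)\ge\Psi(F^*)$ for every feasible $F$.

(i) Let $F^*$ put mass $\mu^2/(\mu^2+\sigma^2)$ at $(\mu^2+\sigma^2)/\mu$ and the rest at $0$. The function $W$ vanishes on $[0,\mathbb P\{\Lambda=0\}]$. Hence $\Psi(F^*)=0=J(0,F)$.

(ii) We have $\mathbb P\{\Lambda=0\}\ge g_1>0$. The ratio
$$\big(\mathbb E(a-\Lambda)_+\big)^2\big/\,\mathbb E\big[(a-\Lambda)_+^2\big]$$
is therefore continuous for $a>0$. It equals $\mathbb P\{\Lambda=0\}$ for small $a$ and tends to $1$ as $a\to\infty$. Choose $a$ so that it equals $\mu^2/(\mu^2+\sigma^2)$, and choose $\theta$ to match the mean. Let $F^*$ be the law of $D^*$.

The sequence $q^*_k$ is nonnegative and nonincreasing. Put $B(\lambda)=\frac\theta2(a-\lambda)_+^2$, so that $w_kq^*_k=B(\lambda_{k-1})-B(\lambda_k)$. For $d\ge0$,
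$$\lambda d+B(\lambda)\ge ad-\frac{d^2}{2\theta},\qquad\text{with equality at }d=\theta(a-\lambda)_+.\tag{19}$$
Consequently,
$$\sum_kw_k\min\{q^*_k,d\}=\min_{0\le k\le m}\big\{\lambda_kd+B(\lambda_k)\big\}-B(\lambda_m)\ \ge\ ad-\frac{d^2}{2\theta}-B(\lambda_m).$$
Summation by parts gives $\sum_kg_kw_kq^*_k=\mathbb EB(\Lambda)-B(\lambda_m)$. Thus every feasible $F$ satisfies
$$J(q^*,F)\ \ge\ a\mu-\frac{\mu^2+\sigma^2}{2\theta}-\mathbb EB(\Lambda)=\mathbb E[\Lambda D^*]=\Psi(F^*).$$
The first equality is the equality case of (19). The second is (13), since $D^*$ is nonincreasing in $U$.

Under the condition preceding (16), take $\theta=\sigma/\varsigma$ and $a=\bar\lambda+\mu/\theta>\lambda_m$. Then $D^*=\mu-\theta(\Lambda-\bar\lambda)$ is positive and has the required moments. The argument above applies and gives (16). The resulting contribution is positive, so case (i) cannot occur. □

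### A.5 Proof of Theorem 4

Clearly $q^*\in\mathcal Q$. Put $t_{jk}=q^*_{jk}-(D_j-l_j)$. By construction, $\sum_{i\le k}w_{ji}t_{ji}=\min\{l_j\lambda_{jk},\tau\}$. Hence
$$\sum_kw_{jk}(1-g_k)t_{jk}=\mathbb E\min\{l_j\Lambda_j,\tau\}.$$
At nominal demand, the virtual newsvendors of class $j$ therefore earn the $j$th summand of (17). A deviation costs them at most $\sum_kw_{jk}t_{jk}\le\tau$. So $J(q^*,F)$ is at least the right side of (17) for every feasible $F$.

By the minimality of $\tau$, we can choose
$$\pi_j\in\big[\mathbb P\{l_j\Lambda_j>\tau\},\ \mathbb P\{l_j\Lambda_j\ge\tau\}\big]$$
with $\sum_j\pi_j\le\Gamma$, and with equality if $\tau>0$. Let $F_j^*$ put mass $\pi_j$ at $D_j-l_j$ and the rest at $D_j$. Then $F^*$ is feasible, and
$$\Psi(F^*)=\sum_j\big((D_j-l_j)W_j(1)+l_jW_j(1-\pi_j)\big).$$
Since $\Lambda_j$ is nondecreasing in $U$,
$$l_jW_j(1-\pi_j)=\mathbb E\big[l_j\Lambda_j\mathbf 1\{U<1-\pi_j\}\big]=\mathbb E\min\{l_j\Lambda_j,\tau\}-\pi_j\tau.$$
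Thus $\Psi(F^*)$ equals the right side of (17), and (15) completes the proof. □

### A.6 Proof of Theorem 5

Let $y^{(t)}$ be the iterates in the proof of Lemma 1, so that $y^{(1)}=(D-Q)_+$.

(i) If $x_i^\circ=Q_i$, then $x_i=Q_i$. Otherwise $D_i+(A^\top y^{(1)})_i<Q_i$. Since $A$ is chain-free, a product $j$ with $\alpha_{ji}>0$ can receive substitutes only from $i$. Induction on $t\ge1$ then gives $y_i^{(t)}=0$ and $y_j^{(t)}=y_j^{(1)}$ for all such $j$. Hence $x_i=x_i^\circ$.

(ii) The first inequality follows from $\Pi^\circ\le\Pi$, and the second is immediate. For any $(Q,D)$, equations (1) and (2) give
$$0\le x-x^\circ\le A^\top(y-y^{(1)}),\qquad 0\le y-y^{(1)}\le A^\top y.$$
Thus $\|y\|_1\le\|y^{(1)}\|_1/(1-\kappa)$, and
$$\|x-x^\circ\|_1\le\frac{\kappa^2}{1-\kappa}\|(D-Q)_+\|_1.$$
Apply this to $Q^*$ and $D'=\min\{D,q^*_1\}$. With $\varepsilon$ denoting the error term in the theorem,
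$$\Pi^\circ(Q^*,D)\ge\Pi^\circ(Q^*,D')\ge\Pi(Q^*,D')-\varepsilon.$$
The lower bound of Proposition 2 has the same value at $D'$ as at $D$. Taking expectations and using Theorem 1 proves the claim. □

### A.7 Proof of Theorem 6

We reduce from computing the independence number $\iota$ of a graph $([N],E)$. Write $j\to i$ if $\{j,i\}\in E$ and $j<i$, and let $d_i$ be the number of such $j$. The multilinear function
$$f(\xi)=\sum_i(1-d_i)\xi_i+\sum_{j\to i}\xi_i(1-\xi_j)=\sum_i\xi_i-\sum_{j\to i}\xi_i\xi_j$$
has maximum $\iota$ on $[0,1]^N$. Indeed, some maximizer is the indicator of a set, and deleting an endpoint of an edge inside that set does not decrease $f$.

Put $\delta=\kappa/(24N^3)$ and $\gamma_i=\delta^{N+1-i}$ for $i\in[N+1]$. All numbers below have polynomial encoding length. Unspecified rates and demands are zero.

**(i)** The products are $[N+1]$, with $S_i=4$ and $C_i=2-\gamma_i$, so that $r_i(1/2)=\gamma_i$. Demand $i$ is $0$ or $1/\gamma_i$ with equal probabilities. Let $\beta_{ji}=1$ for $j\to i$, let $\beta_{j,N+1}=d_j$ for $j\in[N]$, and let all other entries be zero. Set $\alpha_{ji}=\beta_{ji}\gamma_j/\gamma_i$. The row sums are at most $N\delta\le\kappa$.

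Fix $Q$ and put $\xi_i=\min\{\gamma_iQ_i,1\}$. Under the comonotone coupling, the expected profit is at most $\sum_i\gamma_ix_i^\circ$, where $x^\circ$ denotes sales when all demands are high. Considering $\xi_i<1$ and $\xi_i=1$ separately gives
$$\gamma_ix_i^\circ\le\xi_i+\xi_i\sum_j\beta_{ji}(1-\xi_j).$$
The sum of these bounds is largest when $\xi_{N+1}=1$. It then equals $1+|E|+f(\xi_1,\dots,\xi_N)$, so $v^\circ\le1+|E|+\iota$.

Conversely, let $T$ consist of $N+1$ and a maximum independent set. Order $Q_i=1/\gamma_i+\sum_{j\notin T}\alpha_{ji}/\gamma_j$ for $i\in T$, and nothing else. Under every coupling, expected sales are $Q/2$. The expected profit is $\sum_i\gamma_iQ_i=1+|E|+\iota$. Hence $v^\circ$ determines $\iota$.

**(ii)** The products are $0,1,\dots,N+1$. For $i\in[N]$, let $b_i=1+\delta(d_i-1)\in(0,2]$. Let $\eta=\kappa/\sum_{i\in[N]}\gamma_i^{-1}$. The data are:

| Product | $P$ | $C$ | Demand |
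|---|---|---|---|
| $0$ | $0$ | $1$ | $0$ or $1/\eta$, equally likely |
| $i\in[N]$ | $1+2\gamma_i$ | $1$ | $\delta^2b_i$ |
| $N+1$ | $2/(\kappa\delta^2)$ | $2/(\kappa\delta^2)$ | $0$ |

For $i\in[N]$, set $\alpha_{0i}=\eta/\gamma_i$ and $\alpha_{i,N+1}=\kappa/2$. For $j\to i$, set $\alpha_{ji}=\delta\gamma_j/\gamma_i\le\delta^2$. All row sums are at most $\kappa$. We have $r_i(1/2)=\gamma_i$ for $i\in[N]$, and $r_i(1/2)\le0$ for the other two products. We claim that
$$\sum_ib_i+\delta\iota\ \le\ v^*\ \le\ \sum_ib_i+\delta\iota+12N^3\delta^2.\tag{20}$$
Since $12N^3\delta^2\le\delta/4$, this determines $\iota$.

For the lower bound, take a maximum independent set $T$. Order $(1+\delta d_i)/\gamma_i$ units of each $i\in T$, order $\frac\kappa2\delta^2\sum_{i\in[N]\setminus T}b_i$ units of product $N+1$, and order nothing else. No neighbor of $i\in T$ is stocked, so $i$ sells out when demand $0$ is high. It earns at least $1+\delta d_i=b_i+\delta$ in expectation. Product $N+1$ always sells out and earns $\sum_{i\in[N]\setminus T}b_i$. Adding these profits gives the lower bound.

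For the upper bound, fix $Q$. Let $(x,y)$ solve (2) in the low state, and let $(x+x',y+y')$ solve it in the high state. Lemma 1 gives $x',y'\ge0$. Since $Q\ge x+x'$,
$$\mathbb E\,\Pi\le P^\top x+r(1/2)^\top x'\le P^\top x+\sum_{i\in[N]}\gamma_ix_i'.\tag{21}$$

For $i\in[N]$, put $\xi_i=\min\{\gamma_ix'_i,1\}$. Subtracting the balance equations $x+y=D+A^\top y$ of the two states gives
$$\gamma_i(x_i'+y_i')\le1+\delta\sum_{j\to i}\gamma_jy_j'.$$
By induction on $i$, the left side is at most $1+2N\delta\le2$. Therefore $\gamma_jy'_j\le1-\xi_j+2N\delta$. Considering $\xi_i<1$ and $\xi_i=1$ separately, we obtain
$$\gamma_ix_i'\le\xi_i+\delta\xi_i\sum_{j\to i}(1-\xi_j)+2N^2\delta^2.\tag{22}$$

In the low state, total demand is at most $2N\delta^2$. So $\|y\|_1\le4N\delta^2$, and products $0,\dots,N$ contribute at most $6N\delta^2$ to $P^\top x$. If $\xi_i>0$, then $x_i<Q_i$ and $y_i=0$. Hence every $i\in[N]$ satisfies
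$$y_i\le(1-\xi_i)\delta^2b_i+\delta^2\|y\|_1.$$
Product $N+1$ contributes at most $\delta^{-2}\sum_{i\in[N]}y_i$. Thus
$$P^\top x\le\sum_i(1-\xi_i)b_i+(4N^2+6N)\delta^2.\tag{23}$$
Substituting (22) and (23) into (21), and using $1-b_i=\delta(1-d_i)$, gives
$$\mathbb E\,\Pi\le\sum_ib_i+\delta f(\xi)+12N^3\delta^2.$$
Since $f(\xi)\le\iota$, this proves (20). □
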